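# Sharp Global Guarantees for Constrained Policy Optimization in Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained Policy Optimization (CPO) is the prototype of primal safe reinforcement learning. It improves reward inside a KL trust region of fixed radius $\delta$, keeps the linearized costs within budget, and learns no multiplier. Its standard guarantees concern a single step. We determine its global behavior on finite Constrained Markov Decision Processes with exact advantages and any number of constraints. From the uniform policy over $n$ actions, CPO reaches a policy with violation $O(\sqrt\delta)$ and reward within $O(\log n/\log(1/\delta))$ of the global optimum. This bound needs no coverage assumption and is independent of the number of states. It is also sharp: on a four-state problem, no iterate ever does better. Accuracy $\varepsilon$ therefore requires radius $n^{-\Theta(1/\varepsilon)}$ in the worst case. Nevertheless, on almost every strictly feasible problem, every sufficiently small fixed radius makes the last iterate converge to the exact optimum, eventually at a quadratic rate. Finally, reversing the KL divergence does not make the method globally convergent, because its implicit multiplier can oscillate forever.

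## I. Introduction

Safe reinforcement learning (RL) seeks high reward under budgets on expected costs. Its standard model is the Constrained Markov Decision Process (CMDP) [1].

*Primal–dual methods* learn a price for each budget and have a mature global theory. *Primal trust-region methods*, beginning with CPO [2], recompute the price at each step from local information. *Gradient-manipulation methods* do so geometrically. For example, the Boundary-Seeking Policy Gradient (BSPG) of Fan, Zhu, Zhang and Wei [3] adds a reward step along the constraint boundary to a correction toward it. Fan et al. prove that the constraint residual vanishes and that limits are stationary. They leave global optimality and normalized updates outside their theory.

These two gaps go back to CPO itself. In the Fisher metric, its step is a tangential-plus-normal update of fixed length (Section V-C). To our knowledge, it has not been determined whether repeating this step finds the constrained optimum. The usual mirror-descent analysis does not apply, because the subproblem chooses both the step size and the multiplier, and neither is bounded. Moreover, the trust region barely restricts the policy at rarely visited states.

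We answer this question for tabular policies. Our contributions are:

1. We prove a global optimality guarantee for CPO without coverage, and a matching lower bound. For fixed discount and feasibility margin, the worst-case error of the best iterate is $\Theta(\min\{1,\log n/\log(1/\delta)\})$. With a full-support initial distribution, the error is $O(\sqrt\delta)$.
2. We prove that on every nondegenerate CMDP, a small fixed radius gives exact last-iterate convergence. CPO identifies the optimal support and then becomes Newton's method on the active boundary.
3. We extend the coverage-free upper bound to the reverse-KL and natural-gradient forms of CPO. For the reverse form, we give one CMDP with a suboptimal trap for every radius $\delta\le1$.

## II. Related Work

**Primal–dual methods** have global guarantees for averaged iterates [4], [5] and for the last iterate [6], [7]. Their complexity is polynomial in $1/\varepsilon$. Our lower bound separates CPO from them exponentially.

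**Primal methods** include CPO, PCPO [8] and FOCOPS [9], whose analyses bound the loss and violation of one update. Global results are known for other updates: CRPO [10] uses prescribed small step sizes, Ni and Kamgarpour [11] use a log barrier, and Milosevic, Müller and Scherf [12] study a continuous-time flow in a barrier geometry.

**Gradient-manipulation methods** include PCRPO [13] and BSPG. The analysis of BSPG [3] and a recent analysis of cone-constrained updates [14] give stationarity.

**Unconstrained policy optimization** supplies our potential function, the KL divergence to a comparator policy [15]. Trust-region methods [16] have been analyzed in penalized form with prescribed step sizes [17]. Theorem IV.1 plays the role of the nonuniform Łojasiewicz inequality of [18], and its proof uses the classical entropy inequality and Bennett's bound [19]. The exponential lower bound of [20] concerns Euclidean softmax gradients on growing state spaces. Ours uses four states and discount $1/2$.

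## III. Preliminaries

Consider a finite CMDP with kernel $P$, initial distribution $\mu$, discount $\gamma\in(0,1)$, and at most $n\ge2$ actions per state. The reward $r$ and costs $c_1,\dots,c_m$ take values in $[-1,1]$. We delete unreachable states and set $H=1/(1-\gamma)$ and $B=2H$. For a stationary policy $\pi$, let
$$\rho^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(s_t=s),\qquad x^\pi(s,a)=\rho^\pi(s)\pi(a|s),\qquad J_f(\pi)=\mathbb E_{x^\pi}f .$$
The problem is
$$J^*=\max_\pi J_r(\pi)\quad\text{s.t.}\quad J_{c_i}(\pi)\le d_i,\quad i=1,\dots,m. \tag{1}$$
It is a linear program over the polytope of occupancy measures $x^\pi$ [1].

Let $Q_f^\pi$ and $A_f^\pi$ be the usual unnormalized action-value and advantage functions. If $|f|\le1$, the values of $A_f^\pi(s,\cdot)$ lie in an interval of length $B$ containing $0$. The performance difference identity [21] states that
$$J_f(\pi')-J_f(\pi)=\mathbb E_{x^{\pi'}}A_f^\pi. \tag{2}$$
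The surrogate and the advantage variance at $\pi$ are
$$L_f(\pi')=J_f(\pi)+\mathbb E_{s\sim\rho^\pi,\,a\sim\pi'}A_f^\pi(s,a),\qquad \sigma_f^2=\mathbb E_{x^\pi}(A_f^\pi)^2 .$$
For softmax policies, $\sigma_f$ is the Fisher norm of the natural gradient.

## IV. Logarithmic Gradient Domination Principle

A trust region of radius $\delta$ induces a step size of about $\sqrt\delta/\sigma_f$. To control it, we need a lower bound on $\sigma_f$ at suboptimal policies. A bounded KL divergence to a better policy provides one.

**Theorem IV.1 (Logarithmic gradient domination).** *Let $\pi$ have full support, let $|f|\le1$, and put $\Phi=\mathbb E_{\rho^{\pi^\circ}}\mathrm{KL}(\pi^\circ\|\pi)$. If $J_f(\pi^\circ)-J_f(\pi)\ge\alpha B$ with $\alpha>0$, then*
$$\sigma_f^2\ge B^2e^{-(1+H\Phi)/\alpha}.$$

*Proof.* Write $x,\rho$ and $x^\circ,\rho^\circ$ for the occupancies of the two policies, and let $A=A_f^\pi$. Since $\rho=(1-\gamma)\mu+\gamma P^\top x$, joint convexity and data processing give $\mathrm{KL}(\rho^\circ\|\rho)\le\gamma\,\mathrm{KL}(x^\circ\|x)$. The chain rule gives $\mathrm{KL}(x^\circ\|x)=\mathrm{KL}(\rho^\circ\|\rho)+\Phi$. Hence $\mathrm{KL}(x^\circ\|x)\le H\Phi$.

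The function $(e^t-1-t)/t^2$ is increasing, $A\le B$, and $\mathbb E_xA=0$. Thus $\mathbb E_xe^{\beta A}\le1+\sigma_f^2e^{\beta B}/B^2$ for $\beta>0$. By (2) and the entropy inequality,
$$\beta\alpha B\le\mathbb E_{x^\circ}\beta A\le\mathrm{KL}(x^\circ\|x)+\log\mathbb E_xe^{\beta A}\le H\Phi+\sigma_f^2e^{\beta B}/B^2 .$$
Take $\beta B=(1+H\Phi)/\alpha$. ∎

We also need the surrogate to be accurate to second order under an averaged divergence.

**Proposition IV.2 (Surrogate error).** *Let $|f|\le1$. If $\mathbb E_{\rho^\pi}\mathrm{KL}(\pi'\|\pi)\le\delta$ or $\mathbb E_{\rho^\pi}\mathrm{KL}(\pi\|\pi')\le\delta$, then*
$$|L_f(\pi')-J_f(\pi)|\le B\sqrt\delta,\qquad |J_f(\pi')-L_f(\pi')|\le16H^3\delta. \tag{3}$$

*Proof.* Let $h(p,q)=\|\sqrt p-\sqrt q\|_2$ and $h_s=h(\pi(\cdot|s),\pi'(\cdot|s))$. Since $h^2$ is at most either KL divergence, $\mathbb E_\rho h_s^2\le\delta$. The function $\ell(s)=\mathbb E_{a\sim\pi'}A_f^\pi(s,a)$ satisfies $|\ell(s)|\le B\min\{1,h_s\}$. This proves the first bound.

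Joint convexity and data processing for $h^2$, followed by the triangle inequality, give
$$h(\rho',\rho)\le\sqrt\gamma\,h(x',x)\le\sqrt\gamma\,\big(h(\rho',\rho)+\sqrt\delta\big).$$
So $z=\sqrt{\rho'}-\sqrt\rho$ has $\|z\|_2\le2H\sqrt\delta$. By (2), the error is at most
$$\sum_s|\rho'-\rho||\ell|\le\sum_s(z^2+2\sqrt\rho\,|z|)|\ell|\le B(4H^2+4H)\delta\le16H^3\delta.\qquad∎$$

## V. Constrained Policy Optimization

### A. The CPO Update

With surrogates formed at $\pi_k$, CPO [2] sets
$$\pi_{k+1}\in\arg\max_\pi L_r(\pi)\quad\text{s.t.}\quad L_{c_i}(\pi)\le d_i\ \ \forall i,\qquad \mathbb E_{\rho^{\pi_k}}\mathrm{KL}(\pi\|\pi_k)\le\delta. \tag{4}$$
Step $k$ is *regular* if (4) is feasible. Otherwise CPO takes a *recovery* step, which minimizes $\max_i(L_{c_i}-d_i)$ over the trust region. Ties are broken arbitrarily. The policy $\pi_0$ is uniform unless stated otherwise.

We also consider two variants, with the same recovery rule.

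- **Reverse CPO** uses $\mathrm{KL}(\pi_k\|\pi)$ in (4), as in [16].
- **Fisher CPO** is the natural-gradient approximation of [2] for tabular softmax policies. It optimizes over a logit increment $\Delta$, with surrogates $L_f=J_f(\pi_k)+\mathbb E_{x^{\pi_k}}[A_f^{\pi_k}\Delta]$ and trust region $\frac12\mathbb E_{\rho^{\pi_k}}\mathrm{Var}_{\pi_k}(\Delta)\le\delta$. It then sets $\pi_{k+1}\propto\pi_ke^\Delta$.

The first bound in (3) also holds for Fisher CPO, by Cauchy–Schwarz and $\sigma_f\le B/2$.

### B. Implicit Lagrangian Interpretation

**Lemma V.1.** *At each step of any of the three methods, there is a probability vector $(w_0,\dots,w_m)$ such that the step maximizes $L_g$ over the trust region, where*
$$g=w_0r-\sum_{i\ge1}w_ic_i .$$
*If $w_i>0$ for some $i\ge1$, then $L_{c_i}\ge d_i$ at the new point. In a recovery step, $w_0=0$.*

*Proof.* Let $v$ be the optimal value of a regular step. That step minimizes $\max\{v-L_r,\ L_{c_1}-d_1,\dots,L_{c_m}-d_m\}$ over the convex trust region, with value $0$. A recovery step minimizes the same maximum without its first entry, with positive value. In both cases the minimax theorem supplies saddle-point weights, supported on the entries that attain the maximum. ∎

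### C. Form of the Step

Fix the current policy $\pi$, and write $A=A_g^\pi$ and $\sigma=\sigma_g$.

**Lemma V.2.** *Let $\pi_\eta\propto\pi e^{\eta A}$ and $K(\eta)=\mathbb E_{\rho^\pi}\mathrm{KL}(\pi_\eta\|\pi)$. Then*
$$\tfrac12e^{-\eta B}\eta^2\sigma^2\le K(\eta)\le\min\{\tfrac12e^{\eta B}\eta^2\sigma^2,\ \tfrac18\eta^2B^2\}. \tag{5}$$
*On the states visited by $\pi$, a CPO step has one of two forms:*

- *exponential: the new policy is $\pi_\eta$, where $0<\eta<\infty$ and $K(\eta)=\delta$;*
- *greedy: the new policy uses only actions that maximize $A(s,\cdot)$ within the support of $\pi(\cdot|s)$.*

*Proof.* We have $K'(\eta)=\eta\,\mathbb E_{\rho^\pi}\mathrm{Var}_{\pi_\eta}(A)$. The ratio $\pi_\eta/\pi$ lies in $[e^{-\eta B},e^{\eta B}]$, and each variance is at most $B^2/4$. Integration gives (5).

On visited states, $\pi_\eta$ uniquely maximizes $\eta L_g$ minus the divergence. So if $K(\eta)=\delta$ for some $\eta$, the step is $\pi_\eta$. Otherwise the greedy policy $\lim_{\eta\to\infty}\pi_\eta$ lies in the trust region. A finite divergence forbids enlarging supports, so every maximizer is then greedy. ∎

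**Lemma V.3.** *Suppose $\pi$ has full support, $0<\bar\eta\le1/(2B)$, and $\delta\le\bar\eta^2\sigma^2/5$. For each of the three methods, there is $\eta\in[\sqrt{\delta/2}/B,\ \bar\eta]$ such that the new policy $\pi'$ satisfies*
$$\log(\pi'/\pi)\ge\eta A-2\eta^2B^2 .$$

*Proof.* For $\eta\le1/(2B)$, maximize $\eta L_g$ minus the method's divergence. We show that the maximizer satisfies the displayed inequality and that its divergence lies in $[\eta^2\sigma^2/5,\ 2\eta^2B^2]$. The resulting policy is unique and continuous in $\eta$. The lemma then follows by choosing $\eta\le\bar\eta$ at which the divergence equals $\delta$.

For CPO and Fisher CPO the policy is $\pi_\eta$, and Hoeffding's lemma gives $\log\mathbb E_\pi e^{\eta A}\le\eta^2B^2/8$. Their divergences are $K(\eta)$ and $\eta^2\sigma^2/2$, both in the stated interval.

For reverse CPO the policy is $\pi/(1+t)$, where $t(s,a)=z_s-\eta A(s,a)$. The normalizer $z_s$ lies in $[0,\eta\max_aA(s,a)]$, so $|t|\le\eta B\le\frac12$. Normalization means $\mathbb E_\pi[t/(1+t)]=0$. Therefore
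$$z_s=\mathbb E_\pi t=\mathbb E_\pi[t^2/(1+t)]\le2\eta^2B^2,$$
and $-\log(1+t)\ge-t$ proves the displayed inequality. The divergence is the mean of $\log(1+t)-t/(1+t)$, which lies between $2t^2/9$ and $2t^2$. Finally, $\eta^2\sigma^2\le\mathbb E_{x^\pi}t^2\le\eta^2B^2$. ∎

With one constraint, and with positive multipliers on both that constraint and the trust region, the regular Fisher step is
$$\Delta=\eta\Big(A_r-\frac{\langle A_r,A_c\rangle}{\|A_c\|^2}A_c\Big)-\frac{J_c-d}{\|A_c\|^2}A_c ,$$
where inner products are taken in $L^2(x^\pi)$. This is the decomposition of [3] in the Fisher metric, with $\eta$ set by the radius.

## VI. Theoretical Analysis

The proofs of the theorems in this section are in the Appendix.

**Assumption 1 (Strict feasibility).** Some policy $\bar\pi$ has $J_{c_i}(\bar\pi)\le d_i-\xi$ for all $i$, where $\xi\in(0,1]$.

**Assumption 2 (Nondegeneracy).** Problem (1) has a unique optimal occupancy measure $x^*$ and a unique optimal vector $\lambda^*$ of budget multipliers.

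The value $J^*$ is convex in $r$ and concave in $d$, and the corresponding sub- and superdifferentials are these two optimal sets. Hence Assumption 2 holds for Lebesgue-almost every $(r,d)$ satisfying Assumption 1.

**Theorem VI.1 (Global optimality).** *Under Assumption 1, let $\varepsilon\in(0,1]$, $\alpha=\varepsilon\xi/(16H)$ and $\Lambda=1+H\log n$. Suppose that either*

*(a) $\delta\le\alpha^2e^{-\Lambda/\alpha}/80$, and the method is CPO, reverse CPO or Fisher CPO; or*

*(b) $\kappa=(1-\gamma)\min_s\mu(s)>0$, $\delta\le(\alpha\kappa/2)^2$, and the method is CPO.*

*Then there is $k\le3\log n/(\alpha\sqrt\delta)$ such that step $k$ is regular and*
$$J_r(\pi_k)\ge J^*-\varepsilon,\qquad J_{c_i}(\pi_k)\le d_i+2H\sqrt\delta\quad\forall i .$$

The initial policy need not be feasible. For $\delta$ below an absolute constant, condition (a) holds with $\alpha=3\Lambda/\log(1/\delta)$. Within $\delta^{-1/2}\log(1/\delta)$ steps, the method thus attains accuracy
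$$\varepsilon=\frac{48H(1+H\log n)}{\xi\log(1/\delta)}, \tag{6}$$
provided this is at most $1$. On a fixed nondegenerate problem, the error disappears altogether.

**Theorem VI.2 (Exact convergence at a fixed radius).** *Under Assumptions 1 and 2, there are $\delta_0,C>0$, depending only on the CMDP, such that every run of CPO with $\delta\le\delta_0$ satisfies*
$$\|x^{\pi_k}-x^*\|_1\le C\delta\qquad\text{for all }k\ge C/\sqrt\delta .$$
*Moreover $x^{\pi_k}\to x^*$, and $\|x^{\pi_{k+1}}-x^*\|_1\le C\|x^{\pi_k}-x^*\|_1^2$ for all large $k$.*

The next theorem shows that the exponentially small radius in Theorem VI.1(a) is necessary. It allows the radius to vary between steps, even adaptively.

**Theorem VI.3 (Lower bound).** *There is an absolute constant $c>0$ with the following property. For every $n\ge26$ and $\varepsilon\in(0,c]$, there is a CMDP with four states, at most $n$ actions, one constraint and $\gamma=1/2$ such that:*

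1. *Assumptions 1 and 2 hold with $\xi=1/16$, the uniform policy is strictly feasible, and $J^*=\varepsilon/8$;*
2. *every run of CPO with radii $\delta_k\in[n^{-c/\varepsilon},c\varepsilon^2]$ has $J_r(\pi_k)\le0$ for all $k$.*

**Corollary VI.4 (Sharp worst-case error).** *Let $\mathcal E(\delta,n)$ be the supremum of*
$$\inf_k\max\big\{J^*-J_r(\pi_k),\ \max_i(J_{c_i}(\pi_k)-d_i)\big\}$$
*over all runs of CPO on CMDPs with at most $n$ actions, $\gamma=1/2$ and $\xi=1/16$. For $n\ge26$ and $\delta$ below an absolute constant,*
$$\mathcal E(\delta,n)=\Theta\Big(\min\Big\{1,\frac{\log n}{\log(1/\delta)}\Big\}\Big).$$

The upper bound follows from (6) and $\mathcal E\le2$. For the lower bound, apply Theorem VI.3 with $\varepsilon=c\min\{1,\log n/\log(1/\delta)\}$.

The proof of Theorem VI.3 uses the fact that (4) can delete an action. Reverse CPO never deletes one, but it can fail for a different reason.

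**Theorem VI.5 (Oscillation trap).** *There is a CMDP with four states, two actions and one constraint that satisfies Assumption 1, has $J^*>0$, and has the following property. For every $\delta\in(0,1]$, there is a nonempty open set of strictly feasible initial policies from which reverse CPO keeps full support and satisfies $J_r(\pi_k)\to0$.*

These initial policies give one action probability $O(\delta)$, so the result is consistent with Theorem VI.1.

**Remark VI.6 (Comparison with BSPG).** The analysis in [3] treats one constraint. It assumes bounded parameters, a cost gradient bounded away from zero and diminishing steps, and it concludes stationarity if the iterates converge. Theorems VI.1 and VI.2 assume nothing about the trajectory and conclude global optimality.

**Remark VI.7 (Scope of the theory).** Our results concern tabular policies and exact advantages, without a line search. They do not cover the Euclidean BSPG update. The matching lower bound is for (4), at fixed $\gamma$ and $\xi$. We do not prove last-iterate convergence without Assumption 2.

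## VII. Hard Instances

Both instances are chains $s_0\to s_1\to s_2$ with $\gamma=1/2$ and initial state $s_0$. The action *go* moves down the chain and pays nothing. Every other action moves to an absorbing state with zero reward and cost.

The tables list discounted (reward, cost) payoffs, so the immediate payoff at $s_j$ is $2^j$ times the entry. Positive rescaling of rewards, or of costs and budgets, does not change the iterates. We therefore measure $J$, $L$ and the budget in the units of the tables.

**Instance I (Theorem VI.3).** Let $N=\lfloor n/2\rfloor-1\ge12$. The budget is $\varepsilon$.

| State | Actions |
|---|---|
| $s_0$ | idle $(0,0)$; $N$ copies of waste $(0,2\varepsilon)$; $N$ copies of brake $(-8,-1)$; go |
| $s_1$ | exit $(-1,0)$; go |
| $s_2$ | exit $(-2,0)$; goal $(2,1)$ |

Reward minus twice the cost is zero for idle and goal, and negative for every other outcome. So the unique optimum reaches the goal with probability $\varepsilon$ and idles otherwise. Its value is $2\varepsilon$, and its unique multiplier is $2$. The uniform policy has negative cost. Dividing immediate payoffs by $8$ puts the instance in the normalization of Section III and divides all values by $16$. This proves the first part of the theorem.

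Informally, CPO pays for the many wasteful actions by braking. While it brakes, cost is expensive and the goal looks unattractive. Suppressing waste takes so long that the probability of *go* falls to $N^{-\Omega(1/\varepsilon)}$. A greedy step then fits inside the trust region and deletes it.

**Instance II (Theorem VI.5).** The budget is $0$.

| State | Actions |
|---|---|
| $s_0$ | stop $(0,0)$; go |
| $s_1$ | high $(24,8)$; go |
| $s_2$ | middle $(22,7)$; low $(-8,-8)$ |

Every outcome except stop has reward equal to twice its cost plus $8$. The optimal value is thus $8$, attained by mixing high and low equally. Reverse CPO alternates between these two outcomes and never mixes them.

## VIII. Conclusion

CPO does find the global constrained optimum. On almost every strictly feasible finite CMDP, it does so with any sufficiently small fixed radius. However, the radius needed for accuracy $\varepsilon$ is $n^{-\Theta(1/\varepsilon)}$ in the worst case, because the trust region offers almost no protection to rarely used actions. A full-support initial distribution reduces this requirement to a polynomial one.

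## References

[1] E. Altman, *Constrained Markov Decision Processes*, 1999.

[2] J. Achiam, D. Held, A. Tamar, P. Abbeel, "Constrained policy optimization," ICML, 2017.

[3] C. Fan, J. Zhu, Y. Zhang, H. Wei, "Boundary-seeking policy gradient for safe reinforcement learning," arXiv:2608.10204.

[4] D. Ding, K. Zhang, T. Başar, M. Jovanović, "Natural policy gradient primal-dual method for constrained Markov decision processes," NeurIPS, 2020.

[5] T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, C. Tian, "Policy optimization for constrained MDPs with provable fast global convergence," arXiv:2111.00552.

[6] W. U. Mondal, V. Aggarwal, "Last-iterate convergence of general parameterized policies in constrained MDPs," TMLR, 2026.

[7] M. Lu, M. Q. Lin, M. Chen, S. Vaswani, "Augmented Lagrangian method for last-iterate convergence for constrained MDPs," arXiv:2605.11694.

[8] T.-Y. Yang, J. Rosca, K. Narasimhan, P. Ramadge, "Projection-based constrained policy optimization," ICLR, 2020.

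[9] Y. Zhang, Q. Vuong, K. Ross, "First order constrained optimization in policy space," NeurIPS, 2020.

[10] T. Xu, Y. Liang, G. Lan, "CRPO: A new approach for safe reinforcement learning with convergence guarantee," ICML, 2021.

[11] T. Ni, M. Kamgarpour, "A safe exploration approach to constrained Markov decision processes," arXiv:2312.00561.

[12] N. Milosevic, J. Müller, N. Scherf, "Embedding safety into RL: A new take on trust region methods," ICML, 2025.

[13] S. Gu et al., "Balance reward and safety optimization for safe reinforcement learning: A perspective of gradient manipulation," AAAI, 2024.

[14] L. Hao, W. Liu, Y. Xu, "Cone-constrained safe policy learning with finite-step improvement guarantees," arXiv:2611.25426.

[15] A. Agarwal, S. Kakade, J. Lee, G. Mahajan, "On the theory of policy gradient methods," JMLR, 2021.

[16] J. Schulman et al., "Trust region policy optimization," ICML, 2015.

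[17] L. Shani, Y. Efroni, S. Mannor, "Adaptive trust region policy optimization," AAAI, 2020.

[18] J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans, "On the global convergence rates of softmax policy gradient methods," ICML, 2020.

[19] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, 2013.

[20] G. Li, Y. Wei, Y. Chi, Y. Chen, "Softmax policy gradient methods can take exponential time to converge," Math. Program., 2023.

[21] S. Kakade, J. Langford, "Approximately optimal approximate reinforcement learning," ICML, 2002.

[22] A. J. Goldman, A. W. Tucker, "Theory of linear programming," in *Linear Inequalities and Related Systems*, 1956.

[23] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," J. Res. Nat. Bur. Standards, 1952.

## Appendix

### A. Proof of Theorem VI.1

Let $x^*$ be optimal, and let $\pi^\circ$ have occupancy measure $x^\circ=(1-\varepsilon/4)x^*+(\varepsilon/4)x^{\bar\pi}$. Then
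$$J_r(\pi^\circ)\ge J^*-\varepsilon/2,\qquad J_{c_i}(\pi^\circ)\le d_i-\varepsilon\xi/4 .$$
Put $\Phi_k=\mathbb E_{\rho^\circ}\mathrm{KL}(\pi^\circ\|\pi_k)$, so that $\Phi_0\le\log n$.

Call $k$ *successful* if step $k$ is regular and $J_r(\pi_k)\ge J^*-\varepsilon$. By (3), such an index also satisfies the claimed cost bounds. We show by induction that, before the first success, policies keep full support and
$$\Phi_{k+1}\le\Phi_k-\alpha\sqrt\delta/3. \tag{7}$$
Since $\Phi_k\ge0$, this proves the theorem.

Take $w$ and $g$ from Lemma V.1, and let $A=A_g^{\pi_k}$. If $w_0>0$, the step is regular and unsuccessful, so $J_r(\pi^\circ)-J_r(\pi_k)\ge\varepsilon/2$. If $w_i>0$ with $i\ge1$, then $J_{c_i}(\pi_k)\ge d_i-B\sqrt\delta$. Both (a) and (b) imply $B\sqrt\delta\le\alpha B=\varepsilon\xi/8$. Averaging with the weights $w$ gives
$$\mathbb E_{x^\circ}A=J_g(\pi^\circ)-J_g(\pi_k)\ge\alpha B. \tag{8}$$

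*Case (a).* By induction, $\Phi_k\le\log n$. Theorem IV.1 gives $\sigma_g^2\ge B^2e^{-\Lambda/\alpha}$, so Lemma V.3 applies with $\bar\eta=\alpha/(4B)$. Full support is preserved, and
$$\Phi_{k+1}-\Phi_k=-\mathbb E_{x^\circ}\log\frac{\pi_{k+1}}{\pi_k}\le-\eta\alpha B+2\eta^2B^2\le-\frac{\eta\alpha B}2 .$$
Now $\eta B\ge\sqrt{\delta/2}$ gives (7).

*Case (b).* Let $\ell(s)=\mathbb E_{a\sim\pi_{k+1}}A(s,a)$. It is nonnegative for both kinds of step in Lemma V.2. Since $\rho^{\pi_k}\ge\kappa\rho^\circ$, (3) gives
$$\mathbb E_{\rho^\circ}\ell\le B\sqrt\delta/\kappa\le\alpha B/2 .$$
A greedy step would have $\ell(s)=\max_aA(s,a)$, contradicting (8). So the step is exponential, and full support is preserved. At each state,
$$\log\mathbb E_{\pi_k}e^{\eta A}=\eta\ell-\mathrm{KL}(\pi_{k+1}\|\pi_k)\le\eta\ell .$$
Hence $\Phi_{k+1}-\Phi_k\le-\eta\alpha B/2$. By (5), $\eta B\ge\sqrt{8\delta}$, and (7) follows. ∎

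### B. Proof of Theorem VI.2

Constants in this proof depend only on the CMDP.

**Structure of the optimum.** Let $E=\operatorname{supp}x^*$, let $S^*$ be the set of states occurring in $E$, and let $\pi^*$ be the policy induced on $S^*$. The set $S^*$ contains the support of $\mu$ and is closed under actions in $E$. Put $I=\{i:\lambda_i^*>0\}$ and $g^*=r-\sum_i\lambda_i^*c_i$.

Every solvable linear program has a strictly complementary optimal pair [22]. By Assumption 2, the constraints outside $I$ are therefore slack at $x^*$. There is also a function $V$ such that $g^*+\gamma PV-V$ vanishes on $E$ and is negative elsewhere. Consequently, for some $\theta>0$ and every policy $\pi$,
$$Q_{g^*}^{\pi^*}(s,a)=V(s)\ \text{ on }E,\qquad Q_{g^*}^\pi(s,a)\le V(s)-\theta\ \text{ off }E. \tag{9}$$
The maximizers of $J_{g^*}$ form the face $F$ of occupancy measures supported in $E$.

Let $U$ be the space of arrays supported in $E$ that sum to zero at each state. The policies $\pi^*+u$, for small $u\in U$, smoothly parameterize $F$ near $x^*$. Let $M:U\to\mathbb R^I$ be the derivative of $(J_{c_i})_{i\in I}$:
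$$(Mu)_i=\sum_{(s,a)\in E}\rho^{\pi^*}(s)\,u(s,a)\,Q_{c_i}^{\pi^*}(s,a).$$
We claim that $M$ is invertible. A nonzero kernel vector would give a direction in $F$ that preserves the active costs and $J_{g^*}$, hence also the reward. This contradicts the uniqueness of $x^*$. If $M$ were not onto, some $\sum_{i\in I}\beta_iJ_{c_i}$ with $\beta\ne0$ would be constant on $F$. All vertices outside $F$ are strictly worse for $g^*$, so $\lambda^*+t\beta$ would be optimal for small $t$. This contradicts the uniqueness of $\lambda^*$.

Define
$$e_k=\sum_{s\in S^*}\|\pi_k(\cdot|s)-\pi^*(\cdot|s)\|_1,\qquad G_k=(J^*-J_r(\pi_k))_++\delta .$$
Extend $\pi^*$ by $\pi_k$ outside $S^*$. Occupancies and action values are Lipschitz in the policy. Thus $\|x^{\pi_k}-x^*\|_1=O(e_k)$ and $Q_f^{\pi_k}=Q_f^{\pi^*}+O(e_k)$ on $E$, uniformly over $|f|\le1$. Conversely, $e_k=O(\|x^{\pi_k}-x^*\|_1)$, because $\rho^{\pi^*}>0$ on $S^*$.

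After a regular step, the violation is $O(\delta)$ by (3). The distance to the solution set of a feasible linear system is at most a constant times its residual [23]. Hence $e_k=O(G_k)$ whenever step $k-1$ is regular.

**Step 1: Reaching and keeping distance $O(\delta)$.** Fix a small constant $\varepsilon$, and then take $\delta$ small. By Theorem VI.1(a) and (3), within $O(\delta^{-1/2})$ steps a regular step produces an iterate with $G_k\le2\varepsilon$.

At any such iterate, let $t=c_1\sqrt{\delta/G_k}$ for a small constant $c_1\le1$. By (2),
$$L_f\big((1-t)\pi_k+t\pi^*\big)=(1-t)J_f(\pi_k)+tJ_f(\pi^*)+O(te_k^2).$$
Add the correction $-zM^{-1}\mathbf 1$ to this policy. It lowers each $L_{c_i}$, $i\in I$, by $z(1+O(e_k))$. A choice $z=O(\delta+te_k^2)$ therefore restores these constraints, and the others remain slack.

Probabilities on $E$ are bounded below, and the other actions at states in $S^*$ have total probability at most $e_k$. Bounding KL by the $\chi^2$ divergence, the candidate has divergence
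$$O(t^2e_k+z^2)=O(c_1^2\delta+\delta^2)\le\delta .$$
So step $k$ is regular. Compare it with the candidate and use (3). For small $\varepsilon$, the term $O(te_k^2)$ is at most $tG_k/2$, which gives
$$G_{k+1}\le G_k-\tfrac{c_1}2\sqrt{\delta G_k}+C_1\delta .$$
If $G_k\ge(4C_1/c_1)^2\delta$, then $\sqrt{G_k}$ decreases by at least $c_1\sqrt\delta/8$. Otherwise $G_{k+1}=O(\delta)$. In both cases $G_{k+1}\le2\varepsilon$, so the argument repeats. From some $k_1=O(\delta^{-1/2})$ onward, every step is regular and $e_k=O(\delta)$.

**Step 2: The implicit multiplier.** Let $k\ge k_1$, and take $w,g$ from Lemma V.1. Slack constraints have $w_i=0$. Consider two pairs $(s,a),(s,a')\in E$. Both keep positive probability, and their log-odds change by $O(\delta)$. In a greedy step their $Q_g^{\pi_k}$-values are therefore equal. In an exponential step they differ by $O(\delta/\eta)$.

In the exponential case, $\sigma_g^2=O(\delta+\delta^2/\eta^2)$. If $\eta\le1$, then (5) gives $\delta=O(\eta^2\delta+\delta^2)$. Hence $\eta$ is bounded below by a positive constant.

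In both cases, then, $Q_g^{\pi^*}(s,a)-Q_g^{\pi^*}(s,a')=O(\delta)$. Write
$$g=w_0g^*-\sum_{i\in I}(w_i-w_0\lambda_i^*)c_i .$$
By (9), $\sum_{i\in I}(w_i-w_0\lambda_i^*)(Mu)_i=O(\delta\|u\|)$ for all $u\in U$. Since $M$ is onto, $w_i=w_0\lambda_i^*+O(\delta)$. Thus $w_0$ and the weights $w_i$, $i\in I$, are bounded below, and $g=w_0g^*+O(\delta)$. Using (9) again gives a constant $c_2>0$ with
$$A_g^{\pi_k}(s,a)\le-c_2\qquad\text{for }s\in S^*,\ (s,a)\notin E. \tag{10}$$

**Step 3: Identification of the support.** By (10), a greedy step deletes all these actions permanently. Suppose instead that every step from $k_1$ on is exponential. Then $T_k=\sum_{j=k_1}^{k-1}\eta_j\to\infty$.

The actions in (10) have total probability $O(e^{-c_2T_k})$, and the states outside $S^*$ have occupancy of the same order. At each visited state, the KL divergence of step $k$ is at most $C'+BT_k$, where $C'$ depends on $\pi_{k_1}$. So the states outside $S^*$ contribute $o(1)$ to the divergence.

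On $S^*$, write the divergence as a sum of terms $\pi_{k+1}\log(\pi_{k+1}/\pi_k)-\pi_{k+1}+\pi_k$. Actions in $E$ contribute $O(\delta^2)$. The other actions lose probability, so each contributes at most $\pi_k(a|s)=o(1)$. The total is eventually below $\delta$, contradicting Lemma V.2.

**Step 4: Newton's method.** After a greedy step, the restriction of $\pi_k$ to $S^*$ lies in $\pi^*+U$. Every step is regular and $w_i>0$ on $I$, so $L_{c_i}(\pi_{k+1})=d_i$ for $i\in I$. The surrogate is the first-order Taylor expansion of $J_{c_i}$ at $\pi_k$. The update is therefore Newton's method for the equations $J_{c_i}=d_i$, $i\in I$, on $\pi^*+U$. Their Jacobian at $\pi^*$ is the invertible map $M$. Hence $e_{k+1}=O(e_k^2)$, and $e_k=O(\delta)$ ensures convergence. ∎

### C. Proof of Theorem VI.3

We use Instance I. All constants are absolute, and $c$ is sufficiently small.

Let $p_I,p_W,p_B,p$ be the total probabilities of idle, waste, brake and go at $s_0$. Put $u=\pi(\text{go}|s_1)$ and $v=\pi(\text{goal}|s_2)$. The two exits and the goal are reached with probabilities
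$$x_1=p(1-u),\qquad x_2=pu(1-v),\qquad x_3=puv .$$
The expected reward of go at $s_0$ is $R=-1+u(4v-1)$, and its expected cost is $uv$. Thus
$$J_r=-8p_B+pR,\qquad J_c=2\varepsilon p_W-p_B+x_3,$$
$$L_c(\pi')=2\varepsilon p_W'-p_B'+p'uv+p(u'-u)v+pu(v'-v). \tag{11}$$

**Step 1: Every iterate has $J_c\le1.1\varepsilon$.** This holds initially, and after a regular step by (3). By induction, a recovery step starts from $J_c\in(\varepsilon,1.1\varepsilon]$. The total cost of a trajectory lies in $\{-1,0,2\varepsilon,1\}$, so its variance is at least $0.8\varepsilon^2$. The law of total variance then gives $\sigma_c=\Omega(\varepsilon)$.

Since $\delta_k\le c\varepsilon^2$, the array $\pi(1-\sqrt{\delta_k}A_c/\sigma_c)$ is a policy. Its averaged $\chi^2$ divergence is $\delta_k$, so it lies in the trust region. It lowers $L_c$ by $\Omega(\varepsilon\sqrt{\delta_k})$, which exceeds the $O(\delta_k)$ error in (3). Hence a recovery step lowers $J_c$.

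**Step 2: Exponential steps.** Write the weighted objective of step $k$ as $\eta_kr-y_kc$, with $\eta_k,y_k\ge0$ not both zero. Let $q_k(a)$ be the expected value of action $a$ for this objective, in the units of the table. An exponential step adds $2^jq_k(a)$ to the logit of $a$ at $s_j$.

While all steps are exponential, put $T_k=\sum_{j<k}\eta_j$, $Y_k=\sum_{j<k}y_j$ and $Z_k=8T_k-Y_k$. Dropping the index $k$,
$$\frac{p_W}{p_I}=Ne^{-2\varepsilon Y},\qquad\frac{p_B}{p_I}=Ne^{-Z},\qquad\log\frac v{1-v}=4(4T-Y)=2(Z-Y). \tag{12}$$
For $j=1,2$, Jensen's inequality gives
$$\log\big(2\pi_k(a|s_j)\big)\le2^j\sum_{l<k}\big(q_l(a)-\mathbb E_{\pi_l(\cdot|s_j)}q_l\big). \tag{13}$$
Since $\log\pi_k\le0$, the sum in (13) is at least $\log\pi_k(a|s_j)$. At $s_0$ we have $\log(p/p_I)=\sum_{l<k}q_l(\text{go})$. Adding these relations along each path gives
$$x_1\le p_Ie^{-T},\qquad x_2\le p_Ie^{-2T},\qquad x_3\le p_Ie^{2T-Y}. \tag{14}$$

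Set $\bar Y=\log(N/6)/(2\varepsilon)$. We claim that
$$p_B\le\varepsilon/10\quad\Longrightarrow\quad p_I\ge0.1,\quad Y\ge\bar Y,\quad T\ge Y/8. \tag{15}$$
Indeed, Step 1 then gives $p_W\le0.6$ and $x_3\le1.2\varepsilon$. By (14), $1\le3p_I+0.6+1.3\varepsilon$, so $p_I\ge0.1$. Hence $p_W/p_I\le6$ and $p_B/p_I\le N$, and (12) gives the other two bounds.

We also claim that
$$Y\ge\bar Y,\ \ Z\le\bar Y/2\quad\Longrightarrow\quad v\le\tfrac14,\quad R\le-1,\quad p\le3p_Ie^{-T},\quad u\le e^{-2T}. \tag{16}$$
By (12), $v\le e^{-\bar Y}\le\frac14$ and $Y\ge4T$. Together with (14), this gives the first three bounds. Next apply (13) to the exit at $s_2$, whose probability is at least $\frac12$. It shows that the cumulative value of entering $s_2$ is at most $-2T$. So $\log\frac u{1-u}\le2(-2T+T)=-2T$.

**Step 3: Reward before the collapse.** Let $\tau$ be the first $k$ for which step $k$ is greedy, or is exponential with $Z_{k+1}>\bar Y/2$. For $k\le\tau$, Step 2 applies and $Z_k\le\bar Y/2$.

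If $Y_k\ge\bar Y$, then $J_r\le0$ by (16). Otherwise $p_W\ge6p_I\ge2(p_I+x_1+x_2)$. Step 1 gives $x_3\le1.1\varepsilon+p_B-2\varepsilon p_W$. Hence $1\le1.5p_W+2p_B+1.1\varepsilon$, so $p_W+\frac43p_B\ge0.6$. Therefore
$$J_r\le2x_3-8p_B\le2.2\varepsilon-4\varepsilon p_W-6p_B\le2.2\varepsilon-2.4\varepsilon<0 .$$
This finishes the proof if $\tau=\infty$. Assume from now on that $\tau$ is finite.

**Step 4: The policy at time $\tau$.** If step $\tau$ is exponential, (12) gives
$$p_{B,\tau+1}\le Ne^{-\bar Y/2}\le6e^{-0.4\bar Y}\le\varepsilon/20 .$$

If step $\tau$ is greedy, then $p_{B,\tau+1}=0$. To see this, suppose brake is a greedy action. Then $y_\tau\ge8\eta_\tau$, so $y_\tau>0$. Waste and go are strictly worse than idle at $s_0$, and exit is strictly best at $s_1$ and $s_2$. Thus $p_W'=p'=u'=v'=0$, and (11) gives $L_c\le0$. This contradicts Lemma V.1.

In both cases, Pinsker's inequality at $s_0$ gives $p_{B,\tau}\le\varepsilon/20+\sqrt{\delta_\tau}\le\varepsilon/10$. Hence the conclusions of (15) and (16) hold at time $\tau$.

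**Step 5: Deletion of go.** Once $p=0$, the trust region keeps it zero, and $J_r\le0$ forever. If step $\tau$ is greedy, this happens at time $\tau+1$, because go has negative reward and positive cost.

Suppose step $\tau$ is exponential. Since $Z$ increases, $\eta_\tau>0$, so the step is regular. By (16), $v_\tau\le\frac14$ and $R_\tau\le-1$. Therefore
$$u_{\tau+1}\le u_\tau\le\tfrac14,\qquad R_{\tau+1}\le-\tfrac14,\qquad p_{\tau+1}\le3e^{-T_{\tau+1}} .$$
In particular, $J_r(\pi_{\tau+1})\le0$. The conclusions of (15) also hold at time $\tau+1$. With $\zeta=e^{-\bar Y/16}$, it follows that
$$p_\tau+p_{B,\tau+1}+(1+T_{\tau+1})p_{\tau+1}=O(\zeta).$$
Regularity of step $\tau$ and (11) then give $p_{W,\tau+1}\le\frac12+O(\zeta/\varepsilon)$.

Define a candidate $\hat\pi$ for step $\tau+1$. At $s_0$, spread probability $\min\{p_{W,\tau+1},\frac12-p_{\tau+1}/\varepsilon\}$ evenly over waste, and put the rest on idle. At $s_1$ and $s_2$, act greedily for $Q_r^{\pi_{\tau+1}}$. By (11), $L_c(\hat\pi)\le\varepsilon$.

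At $s_0$, only idle gains probability. It gains $O(\zeta/\varepsilon)$ from a value of at least $0.1$, so the divergence there is $O(\zeta/\varepsilon)$. The log-odds at $s_1$ and $s_2$ are $O(T_{\tau+1})$ in absolute value, because $Y_{\tau+1}\le8T_{\tau+1}$. These states thus contribute $O(p_{\tau+1}(1+T_{\tau+1}))=O(\zeta)$.

Since $N/6\ge n^{1/5}$, we have $\zeta\le n^{-1/(160\varepsilon)}$. For small $c$, the total divergence is at most $n^{-c/\varepsilon}\le\delta_{\tau+1}$.

So $\hat\pi$ is feasible in (4), and it maximizes $L_r$ over all policies. Hence $\pi_{\tau+2}$ does too. Since $R_{\tau+1}<0$, this forces $p_{\tau+2}=0$. ∎

### D. Proof of Theorem VI.5

We use Instance II, and all constants are absolute. Let $p=\pi(\text{go}|s_0)$, $u=\pi(\text{go}|s_1)$ and $v=\pi(\text{low}|s_2)$. The expected cost of go at $s_0$ is $C=8-u(1+15v)$, and its expected reward is $2C+8$. With $W=(u'-u)(1+15v)+15u(v'-v)$,
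$$L_c(\pi')=p'C-pW,\qquad L_r(\pi')=p'(2C+8)-2pW,\qquad |W|\le31 .$$
Call a full-support policy *high* if $u,v<10^{-3}$, and *low* if $u,v>1-10^{-3}$. Then $C\in[7.9,8]$ or $C\in[-8,-7.9]$, respectively. Suppose $\pi$ is high or low, and $p/\delta$ is below a small constant.

**The multipliers.** The subproblem has a point with $L_c<0$, $|L_r|=O(p)$, and divergence $O(p)\le\delta/2$. For a low policy, take $\pi$ itself. For a high policy, take $(p',u',v')=(p/100,\frac12,v)$. So the step is regular, and Slater's condition gives multipliers $\lambda,\nu\ge0$ for the cost and the trust region.

The solution $\pi'$ has $p'=O(p)$. In the high case this follows from $L_c(\pi')\le0$, and in the low case from $L_r(\pi')\ge L_r(\pi)$. The optimal value is therefore $O(p)$. Evaluating the Lagrangian at the strictly feasible point gives $\nu\delta/2=O(p)$. We may thus assume $\nu<10^{-4}$ and $p'\le\frac12$.

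**The alternation.** The reverse divergence forces $\pi'$ to have full support. Let $q$ denote action values for $r-\lambda c$ in the units of the table. Stationarity says that $q(a)+2^{-j-1}\nu\,\pi(a)/\pi'(a)$ is the same for both actions at $s_j$. So an action that is worse than the other by $\theta>0$ satisfies
$$\theta\,\pi'(a)\le\nu\,\pi(a). \tag{17}$$
Applied to stop, this gives $(2-\lambda)C+8\le2\nu$. Hence $\lambda-2\ge\frac34$ in the high case and $\lambda-2\le-\frac34$ in the low case.

At $s_1$, the value of go exceeds that of high by $(\lambda-2)(1+15v)$. At $s_2$, the value of low exceeds that of middle by $15(\lambda-2)$. By (17), a high policy is followed by a low one, and a low policy by a high one.

**The contraction.** In the high case, $L_c(\pi')\le0$ gives $p'\le1.03p/7.9\le p/7$. In the low case with $\lambda>0$, complementary slackness gives $p'\le31p/7.9\le4p$. In the low case with $\lambda=0$, go is worse than stop by at least $7$, and (17) gives $p'\le p$.

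Start from any low policy with $p_0/\delta$ sufficiently small. These policies form a nonempty open set and are strictly feasible. By induction, $p_k\le4p_0$ and $p_{k+2}\le\frac47p_k$ for all $k$. Hence $|J_r(\pi_k)|\le24p_k\to0$, while the optimal value is $8$. ∎
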